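\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\newcommand{\boldparagraph}[1]{\paragraph{\textbf{\textup{#1}}}}
\newcommand{\SX}{\mathcal X}
\newcommand{\SY}{\mathcal Y}
\newcommand{\SH}{\mathcal H}
\newcommand{\SC}{\mathcal C}
\newcommand{\Sets}{\mathcal S}
\newcommand{\tpr}{\mathrm{tpr}}
\newcommand{\fpr}{\mathrm{fpr}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{SCOD with an Unknown OOD Portion:\\ Exact Limits and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SCOD with an Unknown OOD Portion}
\institute{}
\maketitle

\begin{abstract}
In Selective Classification in the presence of Out-of-Distribution data (SCOD),
a predictor must reject both out-of-distribution (OOD) inputs and
in-distribution (ID) inputs that it is likely to misclassify. Franc, Paplham and
Prusa found the optimal strategy for known distributions and proposed to learn
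it from ID data and an unlabeled ID/OOD mixture. We determine what such data can
achieve when the OOD portion of the mixture is only known to lie in an interval
$[a,b]$. First, we extend their optimality theorem to this setting. The strategy
of least worst-case regret still uses a linear selector, and we give a sharp
closed-form bound $\Phi(a/b)$ on its regret. Second, we prove that $\Phi(a/b)$
is exactly the limit of distribution-free learning, so that SCOD is Probably
Approximately Correct (PAC) learnable from these data if and only if $a=b$. We
also compute the exact limit for ID data alone. Third, we find the minimax rates
of two remedies. Order $\varepsilon^{-2}$ clean OOD samples, independently of
the dimension of the hypothesis class, are necessary and sufficient for regret
$\varepsilon$. With Gaussian features no clean sample is needed, but the optimal
rate is $n^{-1/4}$.
\keywords{out-of-distribution detection \and selective classification \and
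minimax regret \and PAC learning}
\end{abstract}

\section{Introduction}

A deployed classifier has two reasons to abstain. The input may be an
in-distribution (ID) sample with an uncertain label, which is the subject of
selective classification~\cite{Chow,Geifman,FrancJMLR}. It may also be an
out-of-distribution (OOD) sample, for which no label is correct. Xia and
Bouganis~\cite{Xia} merged the two concerns into one problem, called SCOD.

The main result of Franc, Paplham and Prusa~\cite[Thms.~1 and~2]{SCOD} solves
SCOD when both distributions are known: use the Bayes ID classifier, and
threshold a fixed linear combination of its conditional risk and the OOD/ID
likelihood ratio. The same paper gives an impossibility theorem for learning
from ID data alone~\cite[Thm.~3]{SCOD}. Its algorithm POSCOD therefore also uses
an unlabeled mixture of ID and OOD data, but comes without a learning guarantee.

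The difficulty is that a mixture determines the likelihood ratio only up to an
affine map, which depends on the unknown OOD portion $\pi$. This is harmless in
OOD detection, where only the ordering of the inputs matters. In SCOD it changes
the slope of the optimal selector. We assume only that $\pi\in[a,b]$ and make
the following contributions:
\begin{enumerate}
\item We find the strategy with the least worst-case regret over all OOD
distributions compatible with the mixture. Its regret is at most an explicit
number $\Phi(a/b)$, and this bound is attained (Theorem~\ref{thm:strategy}). The
case $a=b$ is the setting of the main result of~\cite{SCOD}.
\item We prove that $\Phi(a/b)$ is exactly the regret that can be guaranteed by
learning from ID data and a mixture. The lower bound holds even under both
assumptions of POSCOD. For ID data alone we replace the qualitative
impossibility by an exact value (Theorem~\ref{thm:limit}).
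\item We determine the minimax regret, without logarithmic gaps, as a function
of the numbers of ID, mixture and clean OOD samples (Theorem~\ref{thm:rate}).
\item We prove that SCOD is PAC learnable in the Gaussian model that motivates
POSCOD, and that the optimal rate there is $n^{-1/4}$ (Theorem~\ref{thm:gauss}).
\end{enumerate}
For practice, the results identify what a mixture lacks. It is a single number,
the distance between ID and OOD. Any estimate of this number can be turned into
a SCOD learner, and the learner meets the constraint on the true positive rate
without slack. The Appendix contains all proofs.

\section{SCOD with an unknown OOD portion and its optimal solution}

We first recall the SCOD problem and state its version with an unknown OOD
portion. We then show that \emph{the best strategy is linear, with the slope of
a least favorable portion, and its worst-case regret has a closed form}.

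\subsection{Definitions}

\boldparagraph{Data distribution}
Let $\SX$ be a measurable space and $\SY=\{1,\dots,K\}$ with $K\ge2$. An
\emph{instance} consists of an ID distribution $P_I$ on $\SX\times\SY$, an OOD
distribution $P_O$ on $\SX$, and a portion $\pi\in[a,b]$. The bounds
$0<a\le b\le1$ are known, and we put $\rho=a/b$. We use $P_I$ also for its
marginal on $\SX$, and write $Pf=\int f\,dP$. The unlabeled mixture is
\[
P_U=(1-\pi)P_I+\pi P_O .
\]
Following~\cite{Blanchard}, $P_O$ is \emph{proper} if $P_O\ge\nu P_I$ holds for
no $\nu>0$.

\boldparagraph{Selective classifier}
A strategy $(h,c)$ accepts an input $x$ with probability $c(x)\in[0,1]$ and then
predicts $h(x)\in\SY$. The loss $\ell\colon\SY\times\SY\to[0,\infty)$ vanishes
exactly on the diagonal. The Bayes ID classifier $h_B$ has conditional risk
$r(x)=\min_{y'}\sum_yP_I(y\mid x)\ell(y,y')$. Let $L>0$ be the largest value of
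this minimum over all posteriors; for the $0/1$ loss, $L=1-1/K$. By continuity,
every value in $[0,L]$ occurs for some posterior.

\boldparagraph{Evaluation metrics}
Put $\tpr(c)=P_Ic$, $\fpr(c)=P_Oc$ and $E(h,c)=P_I[\ell(y,h(x))c(x)]$. The
selective risk is $R_S(h,c)=E(h,c)/\tpr(c)$.

\begin{definition}[SCOD problem~\cite{Xia,SCOD}]
Given $\alpha,t\in(0,1)$, minimize
\[
R(h,c)=(1-\alpha)R_S(h,c)+\alpha\,\fpr(c)
\]
over the \emph{feasible} strategies, which are those with $\tpr(c)\ge t$. The
\emph{regret} of a strategy is its risk minus the minimum.
\end{definition}

We use the abbreviations
\[
w=\min\{t,1-t\},\qquad \beta=\frac{\alpha t}{1-\alpha},\qquad
D=\frac{(1-\alpha)Lw}{t}.
\]
Constants $C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend
only on $\alpha$, $t$ and $\ell$ (hence also on $K$).

\subsection{The optimal strategy}

Suppose that $P_I$ and $P_U$ are known exactly. The OOD distributions compatible
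with them are
\[
P_O^\kappa=P_I+\kappa(P_U-P_I),
\]
where $\kappa=1/\pi$ runs over those points of $[1/b,1/a]$ for which
$P_O^\kappa\ge0$. These points form an interval $[\kappa_0,\kappa_1]$. Let
$R_\kappa$ be the SCOD risk under $P_O^\kappa$, and $V(\kappa)$ its feasible
minimum. Let $\bar V$ be the chord of $V$, that is, the affine function that
agrees with $V$ at $\kappa_0$ and $\kappa_1$.

\begin{problem}[SCOD with an unknown portion]\label{prob:robust}
Find a feasible strategy that minimizes
$\max_{\kappa\in[\kappa_0,\kappa_1]}\,[R_\kappa(h,c)-V(\kappa)]$.
\end{problem}

\begin{theorem}\label{thm:strategy}
Let $\kappa^*$ maximize $V-\bar V$ on $[\kappa_0,\kappa_1]$.
\begin{enumerate}
\item[(i)] The value of Problem~\ref{prob:robust} is
$V(\kappa^*)-\bar V(\kappa^*)$. It is attained by a strategy $(h_B,c^*)$ with
$\tpr(c^*)=t$.
\item[(ii)] There is $\lambda\in\mathbb R$ such that every such $c^*$ satisfies,
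$(P_I+P_U)$-almost everywhere,
\[
c^*(x)=\begin{cases}1&\text{if }s(x)<\lambda,\\0&\text{if }s(x)>\lambda,\end{cases}
\qquad s(x)=r(x)+\beta\kappa^*\,\frac{dP_U}{dP_I}(x).
\]
Here the ratio is $+\infty$ on the singular part of $P_U$.
\item[(iii)] The maximum of the value over all instances is
\begin{equation}\label{eq:Phi}
\Phi(\rho)=\begin{cases}
D\,\dfrac{1-\sqrt\rho}{1+\sqrt\rho}&\text{if }D\le\alpha\sqrt\rho,\\[3mm]
\dfrac{(\alpha-D)(D-\alpha\rho)}{\alpha(1-\rho)}\quad
 &\text{if }\alpha\sqrt\rho<D<\alpha(1+\rho)/2,\\[3mm]
\dfrac{\alpha(1-\rho)}{4}&\text{if }D\ge\alpha(1+\rho)/2 .
\end{cases}
\end{equation}
It is attained on an input space with three points.
\end{enumerate}
\end{theorem}

The cost of not knowing $\pi$ thus depends on $[a,b]$ only through $a/b$, and it
is positive whenever $a<b$. On the boundary $\{s=\lambda\}$ the selector $c^*$
need not be constant, because its values there must balance the regrets at the
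two ends of the interval.

\subsection{Relation to existing SCOD strategies}

\boldparagraph{Known distributions}
If $a=b$, the score $s$ equals $r+\beta\,dP_O/dP_I$ up to an additive constant.
This is the score of~\cite[Thm.~2]{SCOD}.

\boldparagraph{Plugin strategies}
POSCOD and the method of~\cite{Narasimhan} substitute a point estimate of $\pi$.
This requires information beyond $P_I$ and $P_U$. POSCOD assumes that $P_O$ is
proper and that its corrected sigmoid model fits. The model is exact when
$\log(dP_O/dP_I)$ is affine in a given feature map. The next section shows that
these two assumptions do not lower the worst-case regret at any sample size.

\section{SCOD is not PAC learnable from an unlabeled mixture}

Theorem~\ref{thm:strategy} assumes that $P_I$ and $P_U$ are known. A learner
instead receives independent samples: $m$ from $P_I$, $n$ from $P_U$ and $k$
from $P_O$. In this section $k=0$. The learner competes with a class $\SH$ of
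strategies, and we measure
\[
\Reg_\SH(h,c)=R(h,c)-\inf\{R(h',c') : (h',c')\in\SH,\ \tpr(c')\ge t\}.
\]
We assume that $\SH$ contains a strategy that accepts everything, and make the
usual measurability assumptions of VC theory.

Attach to each input an independent uniform variable $\tau\in[0,1)$. Let $\Sets$
consist of the sets $\{(x,\tau):c(x)>\tau\}$ and $\{(x,\tau):h(x)=y\}$, for
$(h,c)\in\SH$ and $y\in\SY$. The \emph{dimension} of $\SH$ is the VC dimension
of $\Sets$. The class of all strategies on $d$ points has dimension $d$, since
two points with the same $x$ cannot be shattered. The learner's output need not
belong to $\SH$, and both of its components may depend on $\tau$.

\begin{definition}[Learning limit]
The \emph{learning limit} is the least $\varepsilon\ge0$ with the following
property. For every $\SX$, every $\SH$ of finite dimension and all
$\varepsilon_1,\varepsilon_2,\delta>0$, there are sample sizes and a learner
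whose output satisfies
\[
\Reg_\SH\le\varepsilon+\varepsilon_1\qquad\text{and}\qquad\tpr\ge t-\varepsilon_2
\]
with probability at least $1-\delta$ on every instance. SCOD is \emph{PAC
learnable} if the limit is $0$.
\end{definition}

In~\cite[Def.~2]{SCOD} the output must lie in $\SH$ and is compared with the
global optimum. That is a harder task, so our lower bounds apply to it as well.

\begin{theorem}\label{thm:limit}
The learning limit for ID data and a mixture with $\pi\in[a,b]$ is exactly
$\Phi(a/b)$. In more detail:
\begin{enumerate}
\item[(i)] Let $\SH$ have dimension at most $d$, where $d\ge1$. With probability
at least $1-\delta$, Algorithm~\ref{alg} returns a feasible strategy with
\[
\Reg_\SH\le\Phi(a/b)+\frac Ca\sqrt{\frac{d+\log(1/\delta)}{\min\{m,n\}}}.
\]
\item[(ii)] Let $a<b$. There are a class $\SH$ of dimension $4$ and a map
$\phi\colon\SX\to\mathbb R^4$ with the following property. For every learner,
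all $m,n$, $0<\varepsilon_2\le t/4$ and $\delta<1/2$, there is an instance on
which, with probability greater than $\delta$,
\[
\tpr<t-\varepsilon_2\qquad\text{or}\qquad\Reg_\SH\ge\Phi(a/b)-C\varepsilon_2 .
\]
In this instance $P_O$ is proper and $\log(dP_O/dP_I)$ is affine in $\phi$.
\item[(iii)] With ID data alone, or with a mixture whose portion may be any
number in $(0,1]$, the learning limit is exactly
\[
\Psi=\alpha t+(1-t)\min\{\alpha,(1-\alpha)L\}.
\]
\end{enumerate}
\end{theorem}

Hence \emph{SCOD is PAC learnable from ID data and a mixture if and only if the
OOD portion is known}. Rough knowledge of the portion is still very useful, as
Table~\ref{tab} shows.

\begin{table}[h]
\centering
\caption{Learning limits in \% given by Theorem~\ref{thm:limit}, for
$\alpha=1/2$ and the $0/1$ loss with ten classes.}\label{tab}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lcccc}
\toprule
 & ID only & $b=5a$ & $b=2a$ & $b=a$\\
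\midrule
$t=0.9$ & 49.5 & 1.91 & 0.86 & 0\\
$t=0.5$ & 47.5 & 10.00 & 6.25 & 0\\
\bottomrule
\end{tabular}
\end{table}

\section{Learning the SCOD strategy at the optimal rate}\label{sec:learn}

We now describe the learner of Theorem~\ref{thm:limit}, and then two ways to
remove the term $\Phi(a/b)$. We treat $(x,\tau)$ as the input and replace each
selector $c$ of $\SH$ by the indicator of $\{c(x)>\tau\}$. This changes no
metric and makes the selectors of $\SH$ binary. Hats denote empirical
quantities. With a sufficiently large constant $C_0$, put
\[
\eta_N=C_0\sqrt{\frac{d+\log(1/\delta)}N},\qquad
\zeta=\frac{\eta_m+\eta_n}a,\qquad
\hat Q_\kappa=\hat P_I+\kappa(\hat P_U-\hat P_I).
\]

\boldparagraph{Candidates}
The \emph{normalization} of a selector $c$ under a distribution $P$ is
\begin{equation}\label{eq:norm}
\bar c=\frac{t}{Pc}\,c\quad\text{if }Pc\ge t,\qquad
\bar c=c+\frac{t-Pc}{1-Pc}\,(1-c)\quad\text{otherwise}.
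\end{equation}
It satisfies $P\bar c=t$ and is a convex combination of $c$, $0$ and $1$. Let
$\hat\SH$ consist of the pairs $(h,\bar c)$, normalized under $\hat P_I$, with
$(h,c)\in\SH$ and $\hat P_Ic\ge t-\eta_m$. For a signed measure $Q$ of total
mass one, put
\[
\hat R_Q(h,c)=(1-\alpha)\hat E(h,c)/t+\alpha\,Qc ,
\]
and write $\hat R_\kappa$ when $Q=\hat Q_\kappa$. The \emph{repair} of a
selector $c$ is
\[
c^+=c+\min\{1,\eta_m/(1-t)\}\,(1-c).
\]

\begin{algorithm}[h]
\caption{SCOD with an unknown portion}\label{alg}
\begin{algorithmic}[1]
\State Let $[\hat\kappa_0,\hat\kappa_1]$ be the set of $\kappa\in[1/b,1/a]$ with
$-\zeta\le\hat Q_\kappa c\le1+\zeta$ for all selectors $c$ of $\SH$. If it is
empty, return a strategy that accepts everything.
\State For $i=0,1$, let $(h_i,\bar c_i)$ minimize $\hat R_{\hat\kappa_i}$ over
$\hat\SH$.
\State Partition the inputs by the value of $(h_0,h_1,c_0,c_1)$. On each cell,
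let $\hat h$ predict a label of least empirical loss.
\State Among the selectors $\hat c=(1-\theta)\bar c_0+\theta\bar c_1$,
$\theta\in[0,1]$, take one that minimizes
$\max_i\,[\hat R_{\hat\kappa_i}(\hat h,\hat c)-\hat R_{\hat\kappa_i}(\hat h,\bar c_i)]$.
\State Return $(\hat h,\hat c^+)$.
\end{algorithmic}
\end{algorithm}

\boldparagraph{Calibration by one number}
Write $\|Q\|=\sup_{S\in\Sets}|Q(S)|$ and $T=\|P_O-P_I\|$. Given an estimate
$\hat T$ of $T$, the \emph{calibrated learner} chooses $\hat\kappa\in[1/b,1/a]$
to bring $\hat\kappa\|\hat P_U-\hat P_I\|$ as close as possible to $\hat T$. It
then minimizes $\hat R_{\hat\kappa}$ over $\hat\SH$ and repairs the selector.

\boldparagraph{Clean OOD data}
One source of $\hat T$ is a clean OOD sample. Let $\varepsilon^*(d,m,n,k)$ be
the infimum of those $\varepsilon$ for which every class of dimension at most
$d$ has a learner that, on every instance and with probability at least $3/4$,
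returns a feasible strategy with $\Reg_\SH\le\varepsilon$.

\begin{theorem}\label{thm:rate}
For all $d\ge3$, $m\ge1$, $n,k\ge0$ and $0<a\le b\le1$, with $1/0=\infty$,
\[
\varepsilon^*(d,m,n,k)\asymp\min\Big\{1,\ \sqrt{d/m}+\min\big\{\sqrt{d/k},\ M\big\}\Big\},
\]
where
\[
M=\frac1a\sqrt{\frac d{\min\{m,n\}}}+\min\Big\{1-\frac ab,\ \frac1{\sqrt k}\Big\}.
\]
\end{theorem}

Let $\varepsilon$ be small compared with $1-a/b$. Without the mixture, regret
$\varepsilon$ requires order $d/\varepsilon^2$ clean OOD samples. With order
$d/(a\varepsilon)^2$ ID and mixture samples, order $1/\varepsilon^2$ clean
samples suffice. No amount of ID or mixture data reduces this order further.

\boldparagraph{Gaussian features}
Another source of $\hat T$ is the model of~\cite[Thm.~4]{SCOD}. Given
$\phi\colon\SX\to\mathbb R^p$, call an instance \emph{Gaussian} if $\phi(x)$ has
law $\mathcal N(\mu_I,\Sigma)$ under $P_I$ and $\mathcal N(\mu_O,\Sigma)$ under
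$P_O$, and $dP_O/dP_I$ is a function of $\phi(x)$. The means and the nonsingular
matrix $\Sigma$ are unknown and need not be bounded. The labels are arbitrary.

\begin{theorem}\label{thm:gauss}
Let $k=0$ and $N=\min\{m,n\}$.
\begin{enumerate}
\item[(i)] For every $\SH$ of dimension at most $d$ there is a learner that, on
every Gaussian instance and with probability at least $1-\delta$, returns a
feasible strategy with
\[
\Reg_\SH\lesssim(\delta a^2N)^{-1/4}+\frac1a\sqrt{\frac{d+p+\log(1/\delta)}N}.
\]
\item[(ii)] Let $b\ge2a$, $\SX=\mathbb R$ and $\phi(x)=x$. There is a class
$\SH$ of three strategies such that every learner, on some Gaussian instance and
with probability greater than $1/4$, returns a strategy that is infeasible or
has $\Reg_\SH\gtrsim\min\{1,(a^2n)^{-1/4}\}$. This holds even if $P_I$ is known.
\end{enumerate}
\end{theorem}

For fixed $d$ and $p$, with $m\ge n$ and $b\ge2a$, the optimal rate is therefore
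$(a^2n)^{-1/4}$. In particular no method, POSCOD included, reaches the
parametric rate $n^{-1/2}$ uniformly over this model.

\section{Relation to existing literature}

Optimal selectors for known distributions were derived for several reject-option
models in~\cite{FrancJMLR,FrancOOD,Narasimhan,SCOD}. Narasimhan et
al.~\cite{Narasimhan} also bound the regret of a plugin rule for a penalized
SCOD objective by the errors of its ingredients. To correct for the mixture they
use inputs certified to have zero OOD density. Learning from a mixture was
proposed for OOD detection in~\cite{Katz} and analyzed under further assumptions
in~\cite{Du}. The impossibility results of~\cite{Fang,SCOD} concern ID data
alone. We know of no earlier exact learning limit or minimax rate for SCOD.

The closest statistical work is that of Blanchard, Lee and
Scott~\cite{Blanchard}. They show that Neyman--Pearson detection, which is SCOD
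with $\alpha=1$, can be learned from a mixture without knowing $\pi$. They also
show that $\pi$ has no nontrivial distribution-free upper confidence bound. Our
way of making $P_O$ proper by a small perturbation follows that argument.
Theorem~\ref{thm:limit} shows that their positive result fails for every
$\alpha\in(0,1)$, and by exactly how much. For positive--unlabeled
classification with an unknown prior, Mansouri and Ben-David~\cite{Mansouri}
prove a tight multiplicative bound on the misclassification error.

Empirical minimization under a relaxed constraint is standard in Neyman--Pearson
classification~\cite{Scott}. Kalan and Kpotufe~\cite{Kalan} determine the rates
of that problem from clean samples, up to logarithms. Minimax regret over an
unknown class prior appears in~\cite{Alaiz}, and randomizing to equalize two
regrets is a familiar device under partial identification~\cite{Manski}. The
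slow recovery of parameters in contamination mixtures, which is the source of
the exponent in Theorem~\ref{thm:gauss}, was studied by Gadat et
al.~\cite{Gadat}. Our theorem shows that it governs the SCOD regret.

\section{Conclusions}

We extended the optimal SCOD strategy of~\cite{SCOD} from known distributions to
the information that an unlabeled mixture provides. The selector remains linear,
and its worst-case regret $\Phi(a/b)$ is also the exact limit of learning.
Estimating one number removes this regret, and we found the optimal rates for
two ways of doing so.

The results are statistical. Our learners are randomized and rely on empirical
minimization over $\SH$, which may be expensive, and we report no experiments.
The rates are worst-case over classes of a given dimension. Their constants,
unlike $\Phi$ and $\Psi$, are not optimized in $\alpha$, $t$ and $\ell$.

\appendix

\section{Preliminaries}

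\boldparagraph{Standard tools}
We use the following published results.
\begin{itemize}
\item \emph{Uniform convergence}~\cite[Thm.~6.8]{SSBD}. On a family of sets of
VC dimension at most $d\ge1$, the empirical measure of $N$ samples has uniform
error $O(\sqrt{(d+\log(1/\delta))/N})$ with probability at least $1-\delta$.
\item \emph{Minimax theorem}~\cite{Sion}. For a function on a product of two
compact convex sets that is continuous and affine in each argument, $\min$ and
$\max$ can be exchanged.
\item \emph{Testing bounds}~\cite[Ch.~2]{Tsybakov}. We have
$2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and KL is additive over independent
samples. If no output succeeds on both of two instances, the two failure
probabilities sum to at least $1-\mathrm{TV}$, where TV is the distance between
the laws of the data (Le Cam). If laws indexed by $\sigma\in\{\pm1\}^J$ are
within TV distance $0.1$ whenever the indices differ in one coordinate, then
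every estimator of $\sigma$ has, for some $\sigma$, an expected fraction of at
least $0.45$ wrong coordinates (Assouad).
\end{itemize}

\boldparagraph{Reduction to selectors}
Let $\SC$ be the set of selectors with $\tpr(c)=t$. The next lemma restates the
arguments behind~\cite[Thms.~1 and~2]{SCOD} in a quantitative form.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item[(a)] Let $\varepsilon\ge0$, $\tpr(c)\ge t-\varepsilon$ and $\tpr(c)>0$.
The normalization $\bar c\in\SC$ of $c$ under $P_I$ satisfies
$\bar c\le c+C\varepsilon$ pointwise and
$R_S(h,\bar c)\le R_S(h,c)+C\varepsilon$ for every $h$.
\item[(b)] Replacing $h$ by $h_B$, and $c$ by its average over $\tau$, preserves
$\tpr$ and $\fpr$ and does not increase $R_S$.
\item[(c)] Write $P_O=gP_I+P_O^\perp$ with $P_O^\perp$ singular, and let
$\lambda$ be a $t$-quantile of $s=r+\beta g$ under $P_I$. Let $c^\circ\in\SC$
vanish on a $P_I$-null set carrying $P_O^\perp$, and elsewhere equal $1$ on
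$\{s<\lambda\}$ and $0$ on $\{s>\lambda\}$. Then, for all $c\in\SC$,
\begin{equation}\label{eq:NP}
R(h_B,c)-R(h_B,c^\circ)=\frac{1-\alpha}t\,P_I\big[|s-\lambda|\,|c-c^\circ|\big]
+\alpha P_O^\perp c .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the first case of~\eqref{eq:norm}, $\bar c\le c$ and $R_S$ is unchanged.
In the second, $\bar c\le c+\varepsilon/(1-t)$, so the numerator of $R_S$ grows
by $O(\varepsilon)$ while the denominator grows to $t$.

(b) Given $(x,\tau)$, the expected loss of any label is at least $r(x)$.

(c) For $c\in\SC$ we have
$R(h_B,c)=\frac{1-\alpha}tP_I(sc)+\alpha P_O^\perp c$. Now use
$P_I(c-c^\circ)=0$ and $(s-\lambda)(c-c^\circ)\ge0$, which holds
$P_I$-almost everywhere. \qed
\end{proof}

The operations in (a) and (b) depend only on $P_I$. We can therefore apply them
simultaneously to several instances that share $P_I$.

\boldparagraph{Labels with small noise}
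Fix $q\in(0,1/4]$ so small that $1$ is a Bayes label whenever the posterior is
supported on $\{1,2\}$ and $P_I(2\mid x)\le2q$. Put $r_0=q\,\ell(2,1)$. For such
posteriors $r(x)=P_I(2\mid x)\,\ell(2,1)$, so they realize every measurable
$r\colon\SX\to[0,2r_0]$ with $h_B\equiv1$.

\section{Proof of Theorem~\ref{thm:strategy}}\label{app:one}

The function $\Phi$ comes from the following game. Put
\[
\Gamma_\rho(u,v)=\min_{\theta\in[0,1]}\max\{(1-\theta)(u-v),\ \theta(v-\rho u)\}.
\]

\begin{lemma}\label{lem:game}
If $u\le\alpha$, $v\le D$ and $\rho\le\rho'\le1$, then
$\Gamma_{\rho'}(u,v)\le\Phi(\rho)$. If $\rho<1$, then
$\Gamma_\rho(u,v)=\Phi(\rho)$ for some $u,v$ with $0<\rho u<v<u\le\alpha$ and
$v\le D$.
\end{lemma}

\begin{proof}
If $u\le v$ take $\theta=0$, and if $v\le\rho'u$ take $\theta=1$. In both cases
the maximum is $0$. Otherwise $\rho'u<v<u$, which forces $\rho'<1$ and $u>0$.
Then $\Gamma_{\rho'}\le\Gamma_\rho$, and equalizing the two terms gives
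\begin{equation}\label{eq:game}
\Gamma_\rho(u,v)=\frac{(u-v)(v-\rho u)}{(1-\rho)u}.
\end{equation}
It remains to maximize~\eqref{eq:game} subject to $\rho u\le v\le u\le\alpha$
and $v\le D$. For fixed $u$ it increases in $v$ up to $v=(1+\rho)u/2$, where it
takes its largest value $(1-\rho)u/4$. This gives the third case
of~\eqref{eq:Phi}.

Let $D<\alpha(1+\rho)/2$. By homogeneity, a maximizer has $u=\alpha$ or $v=D$.
If $u=\alpha$, monotonicity in $v$ gives $v=D$ as well. Now
\[
(1-\rho)\Gamma_\rho(u,D)=(1+\rho)D-\rho u-D^2/u
\]
is concave in $u$, and its maximum over $u\le\alpha$ is at
$u=\min\{\alpha,D/\sqrt\rho\}$. This point satisfies $\rho u<D<u$. Substituting
it gives the first two cases of~\eqref{eq:Phi}. \qed
\end{proof}

\boldparagraph{Parts (i) and (ii)}
By Lemma~\ref{lem:reduce} it suffices to consider $(h_B,c)$ with $c\in\SC$.
Its risk
\[
R_\kappa(c)=\frac{1-\alpha}tP_I(rc)+\alpha t+\alpha\kappa(P_Uc-t)
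\]
is affine in $\kappa$, with bounded slope. Hence $V$ is concave and continuous,
and the regret $R_\kappa(c)-V(\kappa)$ is largest at an endpoint. The affine
function $R_\kappa(c)-\bar V(\kappa)$ has the same values at the endpoints, so
\[
\max_\kappa\,[R_\kappa(c)-V(\kappa)]=\max_\kappa\,[R_\kappa(c)-\bar V(\kappa)].
\]
The set $\SC$ is convex and weak* compact in $L^\infty(P_I+P_U)$, and $R_\kappa$
is affine and weak* continuous on it. So the right side attains its minimum over
$\SC$. By the minimax theorem, the minimum is
$\max_\kappa[V(\kappa)-\bar V(\kappa)]$. This proves (i).

Any minimizer $c^*$ satisfies
$R_{\kappa^*}(c^*)-\bar V(\kappa^*)\le V(\kappa^*)-\bar V(\kappa^*)$, and is thus
optimal under $P_O^{\kappa^*}$. For this distribution
$g=1-\kappa^*+\kappa^*dP_U/dP_I$ and $P_O^\perp=\kappa^*P_U^\perp$. The right
side of~\eqref{eq:NP} vanishes at $c^*$, which proves (ii).

\boldparagraph{Upper bound in (iii)}
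Let $c_i\in\SC$ be optimal at $\kappa_i$, and put
\[
u=\alpha P_O^{\kappa_1}(c_0-c_1),\qquad
v=\frac{1-\alpha}tP_I[r(c_1-c_0)],\qquad \rho'=\frac{\kappa_0}{\kappa_1}\ge\rho .
\]
Clearly $u\le\alpha$. Since $0\le r\le L$ and
$(c_1-c_0)_+\le\min\{c_1,1-c_0\}$, we have
\begin{equation}\label{eq:vD}
P_I[r(c_1-c_0)]\le L\min\{t,1-t\},
\end{equation}
so $v\le D$. As $P_I(c_0-c_1)=0$, we also have
$\alpha P_O^{\kappa_0}(c_0-c_1)=\rho'u$. The selector $(1-\theta)c_0+\theta c_1$
therefore has regret $(1-\theta)(u-v)$ at $\kappa_1$ and $\theta(v-\rho'u)$ at
$\kappa_0$. Lemma~\ref{lem:game} gives the bound.

\boldparagraph{The three-point example}
For $\rho=1$ there is nothing more to prove. Let $0<\rho u<v<u\le\alpha$ and
$v\le D$. Give the points $x_0,x_1,x_2$ the ID masses $w$, $1-t$ and $t-w$.
Choose the labels so that
\[
r(x_0)=r(x_2)=0,\qquad r(x_1)=\frac{vt}{(1-\alpha)w}\le L .
\]
For $z\in[0,\alpha]$ let $Q_z=(1-z/\alpha)P_I+(z/\alpha)\delta_{x_0}$. The two
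instances
\begin{equation}\label{eq:two}
(P_O,\pi)=(Q_u,\ a)\qquad\text{and}\qquad(P_O,\pi)=(Q_{\rho u},\ a/\rho)
\end{equation}
have the same mixture $P_U$.

Let $c\in\SC$ and $\theta=1-c(x_0)$. Then $c$ accepts ID mass at least $w\theta$
at $x_1$. Under $Q_z$ this gives
\[
R(h_B,c)\ge(\alpha-z)t+\theta v+(1-\theta)z .
\]
For each $\theta\in[0,1]$, equality holds when $c(x_1)=w\theta/(1-t)$ and
$c(x_2)=1$. So the optimum is at $\theta=1$ for $z=u$, and at $\theta=0$ for
$z=\rho u$. The two regrets of $c$ are at least $(1-\theta)(u-v)$ and
$\theta(v-\rho u)$. Consequently, \emph{every feasible strategy has regret at
least $\Gamma_\rho(u,v)$ on one of the instances~\eqref{eq:two}}. Taking $(u,v)$
from Lemma~\ref{lem:game} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:limit}}

\boldparagraph{The good event}
Consider the intersections of four sets, each a member of $\Sets$ or the
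complement of one. By Sauer's lemma they form a family of VC dimension $O(d)$.
If $C_0$ is large enough, then with probability at least $1-\delta$ the measures
$\hat P_I$, $\hat P_U$, $\hat P_O$ have errors at most $\eta_m$, $\eta_n$,
$\eta_k$ on every set $S$ of this family, and $\hat P_I$ has error at most
$\eta_m$ on every $S\times\{y\}$. All upper bounds are proved on this event. For
the true value $\kappa=1/\pi$ it gives
\begin{equation}\label{eq:zeta}
\|\hat Q_\kappa-P_O\|\le\zeta,\qquad
\|\kappa(\hat P_U-\hat P_I)-(P_O-P_I)\|\le\zeta .
\end{equation}
Minima over $\hat\SH$ and maxima over $\Sets$ of empirical criteria are
attained, since these criteria take finitely many values.

Call $(\hat h,\hat c)$ \emph{simple} if there are
$(h_0,\bar c_0),(h_1,\bar c_1)\in\hat\SH$ such that $\hat c$ is a convex
combination of $\bar c_0$ and $\bar c_1$, and $\hat h$ is a function of
$(h_0,h_1,c_0,c_1)$. Members of $\hat\SH$ are simple.

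\begin{lemma}\label{lem:transfer}
Let $Q$ have total mass one, let $\omega\ge0$, and let $(\hat h,\hat c)$ be
simple with $\hat R_Q(\hat h,\hat c)\le\inf_{\hat\SH}\hat R_Q+\omega$. Then
$(\hat h,\hat c^+)$ is feasible and
\[
\Reg_\SH(\hat h,\hat c^+)\le\omega+C\eta_m+2\|Q-P_O\| .
\]
\end{lemma}

\begin{proof}
The selector $\hat c$ is a convex combination of indicators of sets in $\Sets$
and of constants. Thus $P_I\hat c\ge t-\eta_m$ and
$|Q\hat c-P_O\hat c|\le\|Q-P_O\|$. If $P_I\hat c<t$, the repair either adds ID
mass at least $\eta_m$ or accepts everything. This proves feasibility.

Since risks are bounded, we may assume $\eta_m\le t/2$. Both $\hat h$ and
$\hat c$ are constant on each of at most $4K^2$ cells controlled by the good
event. Hence $|E(\hat h,\hat c)-\hat E(\hat h,\hat c)|\lesssim\eta_m$. Using
$\tpr(\hat c^+)\ge t$ and $\hat c^+\le\hat c+C\eta_m$, we get
\[
R(\hat h,\hat c^+)\le\hat R_Q(\hat h,\hat c)+C\eta_m+\|Q-P_O\| .
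\]
Let $(h,c)\in\SH$ be feasible. Then $\hat P_Ic\ge t-\eta_m$, so
$(h,\bar c)\in\hat\SH$. Lemma~\ref{lem:reduce}(a), applied to $\hat P_I$, gives
$\bar c\le c+C\eta_m$ and
\begin{equation}\label{eq:comp}
\frac{\hat E(h,\bar c)}t\le\frac{\hat E(h,c)}{\hat P_Ic}+O(\eta_m)
\le R_S(h,c)+O(\eta_m).
\end{equation}
Therefore $\hat R_Q(h,\bar c)\le R(h,c)+C\eta_m+\|Q-P_O\|$. Combining the two
bounds proves the lemma. \qed
\end{proof}

\boldparagraph{Part (i)}
By~\eqref{eq:zeta}, the true $\kappa$ lies in $[\hat\kappa_0,\hat\kappa_1]$. On
each cell of step~3, let $\hat r$ be the average empirical loss of $\hat h$, or
$0$ if the cell contains no ID sample. Then $0\le\hat r\le L$. Since $h_i$ and
$\bar c_i$ are constant on the cells,
\begin{equation}\label{eq:cell}
\hat P_I(\hat r\bar c_i)=\hat E(\hat h,\bar c_i)\le\hat E(h_i,\bar c_i).
\end{equation}
Put
\[
u=\alpha\hat Q_{\hat\kappa_1}(\bar c_0-\bar c_1),\qquad
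v=\frac{1-\alpha}t\hat P_I[\hat r(\bar c_1-\bar c_0)],\qquad
\rho'=\frac{\hat\kappa_0}{\hat\kappa_1}.
\]
Step~1 gives $\hat Q_{\hat\kappa_1}\bar c_i\in[-\zeta,1+\zeta]$, so
$u\le\alpha(1+2\zeta)$. The argument for~\eqref{eq:vD} gives $v\le D$. As in
Appendix~\ref{app:one}, the two differences in step~4 are $\theta(v-\rho'u)$ and
$(1-\theta)(u-v)$. Apply Lemma~\ref{lem:game} to $(u,v)/(1+2\zeta)$. By
homogeneity, the chosen $\theta$ makes both differences at most
$\omega=(1+2\zeta)\Phi(\rho)$.

Together with~\eqref{eq:cell} and step~2, this shows that
\[
\hat R_{\kappa'}(\hat h,\hat c)\le\hat R_{\kappa'}(h,\bar c)+\omega
\qquad\text{for all }(h,\bar c)\in\hat\SH
\]
when $\kappa'\in\{\hat\kappa_0,\hat\kappa_1\}$. Both sides are affine in
$\kappa'$, so the inequality holds at the true $\kappa$.
Lemma~\ref{lem:transfer} with $Q=\hat Q_\kappa$ proves (i).

\boldparagraph{Part (ii)}
Start from the instances~\eqref{eq:two} with $\Gamma_\rho(u,v)=\Phi(\rho)$, and
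add the points $j=1,2,\dots$ to the input space. Let $\SH$ consist of all
strategies that are constant on the new points. It has dimension $4$. Let $\phi$
consist of the indicators of $x_0,x_1,x_2$ and of a fourth coordinate, equal to
$j$ at the new point $j$ and to $0$ at the old points. Let $G_I(j)=2^{-j}$, with
label $1$, and $G_O(j)=2\cdot3^{-j}$. For $0<\gamma\le\varepsilon_2$, perturb
both instances to
\[
P_I'=(1-\gamma)P_I+\gamma G_I,\qquad P_O'=(1-2\gamma)P_O+\gamma P_I+\gamma G_O .
\]
The likelihood ratio is positive on the support of $P_I'$ and equals $2(2/3)^j$
at $j$. So its logarithm is affine in $\phi$, and $P_O'$ is proper.

Extend an optimal strategy of an original instance by accepting the new points
with label $1$. The extension lies in $\SH$ and is feasible under $P_I'$, and its
risk increases by at most $2\gamma$.

Now take any strategy with $P_I'c\ge t-\varepsilon_2$. Then
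$P_Ic\ge t-2\varepsilon_2\ge t/2$, so its original and perturbed risks differ by
$O(\gamma)$. By Lemma~\ref{lem:reduce} and the three-point example, it has
$\Reg_\SH\ge\Phi(\rho)-C\varepsilon_2$ on one of the perturbed instances.

These two instances share $P_I'$, and their mixtures are within TV distance
$4\gamma$. The two failure probabilities therefore sum to at least $1-4n\gamma$,
which exceeds $2\delta$ for small $\gamma$. This proves (ii). Parts (i) and (ii),
with $\Phi(1)=0$, show that the learning limit is $\Phi(a/b)$.

\boldparagraph{Part (iii), upper bound}
Let $(h_0,\bar c_0)$ minimize $\hat E$ over $\hat\SH$, which uses only ID data.
We may assume $\eta_m\le t/2$. By~\eqref{eq:comp}, every feasible $(h,c)\in\SH$
satisfies $\hat E(h_0,\bar c_0)/t\le R_S(h,c)+C\eta_m$. Hence the feasible
strategy $(h_0,\bar c_0^+)$ has $\Reg_\SH\le\alpha+C\eta_m$.

Alternatively, define $\hat h$ and $\hat r$ as in part (i) on the cells of
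$(h_0,c_0)$, and use the constant selector $t$. Then $\tpr=\fpr=t$. Up to
$O(\eta_m)$, the selective risk is
\[
\hat P_I\hat r=\hat P_I(\hat r\bar c_0)+\hat P_I(\hat r(1-\bar c_0))
\le\hat E(h_0,\bar c_0)+L(1-t).
\]
So $\Reg_\SH\le\alpha t+(1-\alpha)L(1-t)+C\eta_m$. The better of the two bounds
is $\Psi+C\eta_m$.

\boldparagraph{Part (iii), lower bound}
Let $J\ge t/(1-t)$. Take $J$ points of ID mass $t/J$ with $r=0$, and $J$ points
of ID mass $(1-t)/J$ with $r=L$. Let $\SH$ contain all strategies, and consider
the $2J$ instances with $P_O=\delta_x$. Each has optimal risk at most $L/J$:
reject $x$, accept the other points with $r=0$, and add ID mass at most $t/J$
from the points with $r=L$.

Suppose that $\varepsilon$ has the property that defines the learning limit, and
take $\delta<1/(2J)$ and $\varepsilon_2<t$. With ID data alone, the law of the
output does not depend on $x$. By a union bound, one output succeeds on all $2J$
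instances. The same is true with a mixture if $\pi$ is so small that
$\delta+n\pi<1/(2J)$, because each law of the data is then within TV distance
$n\pi$ of the law with $P_U=P_I$.

By Lemma~\ref{lem:reduce}, at a cost of $O(\varepsilon_2)$ we may take this
output to be $(h_B,c)$ with $c\in\SC$. Let $z=\max_xc(x)$, so that $z\in[t,1]$.
The accepted ID mass with $r=0$ is at most $zt$, hence $R_S\ge L(1-z)$. On the
instance where $x$ maximizes $c$,
\[
R\ge(1-\alpha)L(1-z)+\alpha z\ge\Psi .
\]
The last step holds because $\Psi$ is the smaller of the values at $z=t$ and
$z=1$. Thus $\varepsilon+\varepsilon_1\ge\Psi-L/J-C\varepsilon_2$. Letting
$J\to\infty$ and $\varepsilon_1,\varepsilon_2\to0$ gives $\varepsilon\ge\Psi$.
\qed

\section{Proof of Theorem~\ref{thm:rate}}

Write $W=\hat P_U-\hat P_I$, and let $\kappa=1/\pi$.

\begin{lemma}\label{lem:calib}
On the good event, the calibrated learner returns a feasible strategy with
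$\Reg_\SH\lesssim\zeta+|\hat T-T|$.
\end{lemma}

\begin{proof}
By~\eqref{eq:zeta}, $\big|\kappa\|W\|-T\big|\le\zeta$. The choice of
$\hat\kappa$ gives
\[
\|\hat Q_{\hat\kappa}-\hat Q_\kappa\|=|\hat\kappa-\kappa|\,\|W\|
\le2\big|\kappa\|W\|-\hat T\big|\le2\zeta+2|\hat T-T| .
\]
Apply~\eqref{eq:zeta} and Lemma~\ref{lem:transfer} with
$Q=\hat Q_{\hat\kappa}$ and $\omega=0$. \qed
\end{proof}

\boldparagraph{Upper bound}
Take $\delta=1/8$. Accepting everything has regret $O(1)$. We compare three
further learners, each of which minimizes some $\hat R_Q$ over $\hat\SH$ and
repairs the result.
\begin{enumerate}
\item For $Q=\hat P_O$, Lemma~\ref{lem:transfer} gives regret
$O(\eta_m+\eta_k)$.
\item For $Q=\hat Q_{1/b}$ we have
$\|Q-\hat Q_\kappa\|=(1-\pi/b)\,\kappa\|W\|\le1-\rho+\zeta$. The regret is
$O(\zeta+1-\rho)$.
\item Let $\hat S\in\Sets$ maximize $|W(S)|$. By~\eqref{eq:zeta},
\begin{equation}\label{eq:witness}
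T-2\zeta\le|P_O(\hat S)-P_I(\hat S)|\le T .
\end{equation}
Put $\hat T=|\hat P_O(\hat S)-\hat P_I(\hat S)|$. The clean sample is
independent of $\hat S$, so by Chebyshev's inequality
$|\hat P_O(\hat S)-P_O(\hat S)|\le\sqrt{2/k}$ with probability at least $7/8$.
By Lemma~\ref{lem:calib}, the calibrated learner has regret $O(\zeta+k^{-1/2})$.
\end{enumerate}
These bounds involve only known quantities. Choosing the learner with the
smallest one proves the upper bound.

\boldparagraph{Lower bound}
Let $\SH$ consist of all strategies on at most $d$ points. The claimed rate is
at most the sum of the four numbers
\begin{align*}
e_1&=\min\{1,\sqrt{d/m}\},&
e_2&=\min\{1,\sqrt{d/k},\sqrt{d/(a^2n)}\},\\
e_3&=\min\{1,\sqrt{d/k},\sqrt{d/(a^2m)}\},&
e_4&=\min\{1-\rho,k^{-1/2}\}.
\end{align*}
It suffices to prove $\varepsilon^*\gtrsim e_i$ for each $i$.

\boldparagraph{The terms $e_1,e_2,e_3$}
Let $J=\lfloor(d-1)/2\rfloor$. Take a point $x_0$ and pairs $x_j^+,x_j^-$ for
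$j=1,\dots,J$. Let $\mu$ give mass $w/(2J)$ to each paired point and mass $1-w$
to $x_0$. For $\sigma\in\{\pm1\}^J$ put $\xi(x_j^\pm)=\pm\sigma_j$ and
$\xi(x_0)=0$. Define an instance with $\pi=a$ and labels in $\{1,2\}$ by
\[
P_I=(1-\gamma_1\xi)\mu,\qquad P_O=(1+\gamma_2\xi)\mu,\qquad
P_I(2\mid x)=q\,(1+\gamma_3\xi(x)).
\]
Then $P_U=(1+\gamma_4\xi)\mu$ with $\gamma_4=a\gamma_2-(1-a)\gamma_1$. For
$e_1$, $e_2$, $e_3$ respectively, and with $\gamma\le1/2$, take
\[
(\gamma_1,\gamma_2,\gamma_3)=(0,0,\gamma),\qquad(0,\gamma,0),\qquad
(a\gamma,(1-a)\gamma,0).
\]
Flipping $\sigma_j$ changes the law of an observation only on the $j$th pair,
which has mass $O(1/J)$. Bounding KL by $\chi^2$, the divergence between the two
laws of the data is
\[
O\Big(\big[m(\gamma_1^2+\gamma_3^2)+n\gamma_4^2+k\gamma_2^2\big]\big/J\Big).
\]
In the three cases the bracket is at most $m\gamma^2$, $(a^2n+k)\gamma^2$ and
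$(a^2m+k)\gamma^2$. If $\gamma$ is a small constant multiple of $e_i$,
neighboring laws are therefore within TV distance $0.1$.

With $\lambda=r_0+\beta$, the score of Lemma~\ref{lem:reduce}(c) satisfies
\[
s-\lambda=\xi\Big(r_0\gamma_3+\beta\,\frac{\gamma_1+\gamma_2}{1-\gamma_1\xi}\Big).
\]
On the paired points this has the sign of $\xi$ and absolute value
$\gtrsim\gamma$. Each of the sets $\{\xi=1\}$ and $\{\xi=-1\}$ has ID mass at
most $w$, so $\lambda$ is a $t$-quantile. Hence $c^\circ=1$ on $\{\xi=-1\}$ and
$c^\circ=0$ on $\{\xi=1\}$.

Let $c$ be the learner's selector, averaged over $\tau$. Put $\hat\sigma_j=1$ if
$c(x_j^-)\ge c(x_j^+)$, and $\hat\sigma_j=-1$ otherwise. Suppose that $c$ is
feasible. Its normalization $\bar c$ is a positive multiple of $c$, so on each
pair with $\hat\sigma_j\ne\sigma_j$ the two values of $|\bar c-c^\circ|$ sum to
at least $1$. Each paired point has ID mass at least $w/(4J)$.
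By Lemma~\ref{lem:reduce}, the regret is $\gtrsim\gamma f$, where $f$ is the
fraction of wrong coordinates.

By Assouad's bound, $\mathbb Ef\ge0.45$ for some $\sigma$. Since $f\le1$, we get
$\Pr(f\ge0.1)\ge0.35>1/4$. Hence $\varepsilon^*\gtrsim\gamma\gtrsim e_i$.

\boldparagraph{The term $e_4$}
Assume $\rho<1$, and let $\gamma\le e_4$ be a small constant multiple of $e_4$.
Use the three-point example with $\rho'=1-\gamma\ge\rho$ in place of $\rho$, and
with
\[
u=\min\{\alpha,D\}/2,\qquad v=(1+\rho')u/2 .
\]
Both portions $a$ and $a/\rho'$ lie in $[a,b]$. Every feasible strategy has
regret at least $\Gamma_{\rho'}(u,v)=\gamma u/4$ on one of the two instances.
Only the clean sample distinguishes them. Since $Q_u\ge P_I/2$,
\[
\chi^2(Q_{\rho'u}\,\|\,Q_u)\le2(\gamma u/\alpha)^2\,\chi^2(\delta_{x_0}\|P_I)
\le\gamma^2/w .
\]
As $k\gamma^2$ is at most a small constant, the laws of the data are at TV
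distance less than $1/2$. Le Cam's bound gives $\varepsilon^*\gtrsim e_4$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}

Let $F$ be the standard normal distribution function. The TV distance between
$\mathcal N(0,1)$ and $\mathcal N(\Delta,1)$ is
$\Lambda(\Delta)=2F(|\Delta|/2)-1$.

\boldparagraph{Part (i)}
Put $\nu=(\delta N)^{-1/2}$. We may assume that $\nu/a$ is below a small
constant, since otherwise accepting everything meets the bound. Add all
halfspaces in $\phi(x)$ to $\Sets$, so that its VC dimension is $O(d+p)$. The
likelihood ratio is the exponential of an affine function of $\phi$. Hence $T$
equals the TV distance between $P_I$ and $P_O$, and it is attained on a
halfspace.

Split both samples in half. Use the first halves for the calibrated learner,
with $\eta_m$, $\eta_n$, $\zeta$ and the good event defined for the enlarged
family and failure probability $\delta/2$. By Lemma~\ref{lem:calib}, it suffices
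to find $\hat T$ with
\begin{equation}\label{eq:goal}
|\hat T-T|\lesssim\zeta+\sqrt{\nu/a},
\end{equation}
except on a further event of probability $\delta/2$.

Choose a halfspace that maximizes $|W|$ on the first halves, and let $Z$ be the
projection of $\phi(x)$ on its normal. Condition on the first halves. The
estimator below is invariant under shifts and positive rescalings of $Z$, so we
may assume that $Z\sim\mathcal N(0,1)$ under $P_I$ and
$Z\sim\mathcal N(\Delta,1)$ under $P_O$. As in~\eqref{eq:witness},
$T-2\zeta\le\Lambda(\Delta)\le T$.

From the second halves, compute the ID sample mean $\hat\mu$ and variance
$\hat\sigma^2$ of $Z$, and then
\[
A=\hat P_U\Big[\frac{Z-\hat\mu}{\hat\sigma}\Big],\qquad
B=\hat P_U\Big[\Big(\frac{Z-\hat\mu}{\hat\sigma}\Big)^2\Big]-1 .
\]
Under $P_U$, the variables $Z$ and $Z^2-1$ have means $\pi\Delta$ and
$\pi\Delta^2$, and variances $O(1+\Delta^2)$ and $O(1+\Delta^4)$. Apply
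Chebyshev's inequality to their sample means and to the first two ID sample
moments. With probability at least $1-\delta/2$, we get
$|\hat\mu|+|\hat\sigma^2-1|\lesssim\nu$ and
\begin{equation}\label{eq:mom}
|A-\pi\Delta|\lesssim\nu(1+|\Delta|),\qquad
|B-\pi\Delta^2|\lesssim\nu(1+\Delta^2).
\end{equation}
Let $\hat\Delta=B/A$ if $|A|>\sqrt{a\nu}$, and $\hat\Delta=0$ otherwise. Put
$\hat T=\Lambda(\hat\Delta)$. By~\eqref{eq:mom},
$|B-\Delta A|\lesssim\nu(1+\Delta^2)$. There are three cases.
\begin{enumerate}
\item If $|A|\le\sqrt{a\nu}$, then $a|\Delta|\le\sqrt{a\nu}+C\nu(1+|\Delta|)$.
As $\nu/a$ is small, $|\hat\Delta-\Delta|=|\Delta|\lesssim\sqrt{\nu/a}$.
\item If $|A|>\sqrt{a\nu}$ and $|\Delta|\le1$, then
$|\hat\Delta-\Delta|\lesssim\nu/|A|\le\sqrt{\nu/a}$.
\item If $|A|>\sqrt{a\nu}$ and $|\Delta|>1$, then~\eqref{eq:mom} gives
$|A|\ge a|\Delta|/2$. Hence $|\hat\Delta-\Delta|\lesssim|\Delta|\,\nu/a$.
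\end{enumerate}
In the first two cases we use that $\Lambda$ is Lipschitz. In the third,
$|\hat\Delta-\Delta|\le|\Delta|/2$, and we use that $|z\Lambda'(z)|$ is bounded.
In all cases $|\hat T-\Lambda(\Delta)|\lesssim\sqrt{\nu/a}$. This
proves~\eqref{eq:goal}, and $\sqrt{\nu/a}=(\delta a^2N)^{-1/4}$.

\boldparagraph{Part (ii)}
Let the ID marginal be $\mathcal N(0,1)$. Let $\SH$ consist of the classifier
$h\equiv1$ with the three selectors $1$, $c_1\equiv t$ and
$c_2=\mathbf 1\{x\le F^{-1}(t)\}$. Let $\gamma$ be a small constant multiple of
$\min\{1,(a^2n)^{-1/4}\}$. For $j=1,2$, instance $j$ has
\[
P_O^{(j)}=\mathcal N(j\gamma,1),\qquad \pi=2a/j,\qquad
g_j(x)=\exp(j\gamma x-j^2\gamma^2/2),
\]
where $g_j$ is the likelihood ratio. Note that $P_I(g_ig_j)=e^{ij\gamma^2}$.

The two mixtures have $P_I$-densities $1+2a(g_1-1)$ and $1+a(g_2-1)$. The latter
is at least $1/2$, since $a\le1/2$. Their $\chi^2$-divergence is therefore at
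most
\[
2a^2P_I(g_2-2g_1+1)^2
=2a^2\big(e^{4\gamma^2}-4e^{2\gamma^2}+4e^{\gamma^2}-1\big)\lesssim a^2\gamma^4 .
\]
So the laws of the mixture samples are at TV distance less than $1/2$.

Put $\bar g=(g_1+g_2)/2$. Give both instances the same labels, with
$h_B\equiv1$ and with $r$ equal to $r_0+\beta(1-\bar g)$ clipped to $[0,2r_0]$.
Then
\[
P_I|r+\beta\bar g-r_0-\beta|=P_I\big(\beta|\bar g-1|-r_0\big)_+
\le\frac{\beta^2}{4r_0}P_I(\bar g-1)^2\lesssim\gamma^2 .
\]
Write $R^{(j)}(c)$ for the risk of $(h_B,c)$ on instance $j$, and put
$\bar R=(1-\alpha)(r_0+\beta)$. Uniformly over $c\in\SC$,
\begin{align*}
R^{(1)}(c)+R^{(2)}(c)&=\frac{2(1-\alpha)}tP_I[(r+\beta\bar g)c]=2\bar R+O(\gamma^2),\\
R^{(2)}(c)-R^{(1)}(c)&=\alpha\big(P_O^{(2)}-P_O^{(1)}\big)c .
\end{align*}
The difference is $0$ for $c_1$. For $c_2$ it is $-\alpha\psi$, where
\[
\psi=F(F^{-1}(t)-\gamma)-F(F^{-1}(t)-2\gamma)\gtrsim\gamma .
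\]
Therefore $R^{(1)}(c_1)+R^{(2)}(c_2)=2\bar R-\alpha\psi/2+O(\gamma^2)$. By
Lemma~\ref{lem:reduce}, the two values of $\Reg_\SH$ of any feasible strategy
sum to at least $\alpha\psi/2-O(\gamma^2)\gtrsim\gamma$. The instances share
$P_I$, so Le Cam's bound completes the proof. \qed

\end{document}
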